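# The Exact Value of Momentum for Escaping Local Minima: An Eyring–Kramers Law for Small Learning Rate SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

At a small learning rate $\eta$, SGD with and without momentum are known to agree for $O(1/\eta^2)$ steps. This horizon is too short for either method to leave a local minimum, so it leaves open whether momentum changes how soon training escapes and where it goes next. We answer both questions by computing the escape time up to a factor $1+o(1)$. The result concerns the discrete algorithm in any fixed dimension, with state-dependent, non-Gaussian minibatch noise. Momentum $\beta$ multiplies the escape rate by $\exp(\kappa\beta/(1-\beta))$, where $\kappa$ is an explicit integral along the most likely escape path. This factor does not tend to one as $\eta\to0$, and $\kappa$ can have either sign. As a consequence, momentum changes the long-run odds between minima, and it can reverse which minimum is reached.

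## 1 Introduction

Heavy-ball momentum (Polyak, 1964) is a routine part of neural network training. With learning rate $\eta$, momentum coefficient $\beta\in[0,1)$ and minibatches $\xi_k$, SGD with momentum (SGDM) performs the update
$$m_{k+1}=\beta m_k+(1-\beta)\,g(x_k,\xi_k),\qquad x_{k+1}=x_k-\eta\, m_{k+1}.\tag{1}$$
Plain SGD is the case $\beta=0$.

Wang et al. (2024) asked whether the averaging in (1) helps when gradient noise dominates. They proved that SGDM and SGD have the same small learning rate limit in two regimes: for $O(1/\eta)$ steps on general losses, and for $O(1/\eta^2)$ steps near a manifold of minimizers. They allow $1-\beta$ to be as small as $\eta^\alpha$ with $\alpha<1$.

At a fixed batch size, both horizons end before the iterate crosses a barrier, which takes $e^{\Theta(1/\eta)}$ steps. Yet leaving poor local minima is one of the benefits most often attributed to momentum. This leads to our question:

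<p align="center"><i>Does momentum change how soon SGD leaves a local minimum, and which minimum it finds?</i></p>

Existing tools do not resolve it. Large deviation theory determines escape times of SGD only up to a factor $e^{o(1/\eta)}$ (Azizian et al., 2024; 2025), and we will see that the whole effect of momentum lies inside this factor. Formulas that are accurate to $1+o(1)$ are called Eyring–Kramers laws. Their standard proofs use reversibility or an explicit invariant measure, and minibatch SGD has neither.

**Main Contributions.** We prove an Eyring–Kramers law for (1) under nondegeneracy assumptions on the landscape and the noise. The escape time is asymptotically exponential, with rate per step
$$r=\eta\,A\,\exp\Big(-\frac{V_*}{\eta}+\frac{1+\beta}{2(1-\beta)}\,\kappa\Big).$$
The constants $V_*$, $A$ and $\kappa$ are explicit, and they do not depend on $\eta$ or $\beta$. To our knowledge the law is new even for plain SGD. Its prefactor is a discrete-time counterpart of the formula that Bouchet and Reygner (2016) derived formally for irreversible diffusions.

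- **Escape time** (Theorem 3.4). The law holds uniformly for $1-\beta\ge\eta^\alpha$ with $\alpha<1/2$. For every $\alpha\in(0,1)$, taking $1-\beta=\eta^\alpha$ divides the escape time by $\exp((\kappa+o(1))\eta^{-\alpha})$. Thus a momentum that has no effect on the two shorter horizons can change the escape time by more than any power of $\eta$.
- **Choice of minimum** (Corollaries 4.1 and 4.2). Momentum multiplies the long-run odds between neighboring minima by an explicit factor. For every $\beta>0$ there is a training problem on which SGD and SGDM move to different minima with probability at least $0.99$, however small $\eta$ is.

## 2 Preliminaries

**Definition 2.1 (Gradient oracle).** The samples $\xi_k$ are i.i.d., and $\mathbb E\,g(x,\xi)=\nabla\mathcal L(x)$ for a loss $\mathcal L:\mathbb R^d\to\mathbb R$. The map $x\mapsto g(x,\xi)$ is smooth. On compact sets, it and each of its derivatives are bounded uniformly in $\xi$.

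This covers minibatches of any fixed size drawn from a finite training set with smooth losses. The noise need not have a density.

Rare events are governed by the Hamiltonian
$$H(x,p)=\log\mathbb E\,e^{-p\cdot g(x,\xi)}.$$
Subscripts on $H$ denote derivatives. We have $H(x,0)=0$ and $H_p(x,0)=-\nabla\mathcal L(x)$, and $H_{pp}(x,0)$ is the noise covariance $\Sigma(x)$.

**Definition 2.2 (Quasipotential; Freidlin and Wentzell, 2012).** Fix a bounded connected open set $O$. The *cost* of a Lipschitz curve $\gamma$ in $O$ is $\int\ell(\gamma,\dot\gamma)\,dt$, where
$$\ell(x,v)=\max\{p\cdot v: H(x,p)\le0\}.$$
The quasipotential $V(x,y)$ is the infimum of the costs of curves from $x$ to $y$.

Fix a local minimum $a\in O$ with $\nabla^2\mathcal L(a)\succ0$, and write $V(y)=V(a,y)$. The *barrier* $V_*$ is the infimum of $V$ over the other critical points of $\mathcal L$ in $O$. The *well* $K$ is the closure of $\{V<V_*\}$.

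**Definition 2.3 (Instanton).** An instanton to a critical point $z$ is a solution $(\varphi_t,p_t)_{t\in\mathbb R}$ of
$$\dot\varphi=H_p(\varphi,p),\qquad \dot p=-H_x(\varphi,p)\tag{2}$$
that has $\varphi_t\in O$, runs from $(a,0)$ to $(z,0)$, and satisfies $\int p\cdot\dot\varphi\,dt=V(z)$.

The curve $\varphi$ is a most likely escape path, and $p$ describes how the minibatch distribution is tilted along it. We set
$$\kappa=\int_{-\infty}^\infty\dot\varphi_t\cdot\dot p_t\,dt.\tag{3}$$

## 3 Escape of SGDM from a Local Minimum in $e^{\Theta(1/\eta)}$ Steps

### 3.1 A Warm-Up Example: The Cost of Inertia

We start with a heuristic for (3), which the proofs do not use. In the time $t=\eta k$, SGDM resembles a particle of mass $\eta\frac{1+\beta}{2(1-\beta)}$ (Kovachki and Stuart, 2021). To carry this particle along $\varphi$, the noise must supply an additional force equal to the mass times $\ddot\varphi$. The marginal cost of force is $p$, so the barrier changes by the mass times $\int p\cdot\ddot\varphi\,dt=-\kappa$. This change is $O(\eta)$. The barrier is divided by $\eta$ in the exponent, so the change survives in the limit.

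Now let $d=1$ and $g=\mathcal L'(x)+\sigma(x)\xi$, where $\sigma>0$ and $\xi$ has mean zero and variance one. Put
$$\Lambda(u)=\log\mathbb E\,e^{-u\xi},\qquad I(u)=u\Lambda'(u)-\Lambda(u)\ge0.$$
Along the instanton, $u=\sigma p$ solves $\Lambda(u)/u=\mathcal L'/\sigma$, and $\dot\varphi=\sigma I(u)/u$. Since $u$ vanishes at both ends,
$$\kappa=\int\frac{\sigma I(u)}{u}\,d\Big(\frac u\sigma\Big)=-\int_a^z I(u)\,d\log\sigma.\tag{4}$$
So momentum delays escape when the noise grows from the minimum to the saddle, and hastens it when the noise shrinks.

For isotropic Gaussian noise of constant variance, $p$ is a constant multiple of $\dot\varphi$ in every dimension, and the integral (3) vanishes. The classical Langevin model therefore misses the effect.

### 3.2 Main Results on Escape Times

The first assumption says that the noise is strong enough to push the iterate in every direction.

**Assumption 3.1 (Dominant noise).** There is $c_0>0$ such that $\mathbb P(v\cdot g(x,\xi)\ge c_0)\ge c_0$ for all $x\in O$ and all unit vectors $v$.

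**Assumption 3.2 (Landscape).** The set $\{V\le V_*\}$ is a compact subset of $O$, and its critical points are nondegenerate. Those that are not local minima are $z_1,\dots,z_n$, with $n\ge1$. Each $\nabla^2\mathcal L(z_j)$ has exactly one negative eigenvalue $-\lambda_j$. One of the two gradient flow lines leaving $z_j$, called the *outgoing line*, converges to a local minimum $a_j\ne a$.

Near $z_j$, the stable manifold of $(z_j,0)$ under (2) is a graph $p=-\nabla W_j$, where $W_j=\psi_j^2/2$ for a smooth function $\psi_j$ (Lemma B.1). The surface $\psi_j=0$ is the local boundary of the basin of $a_j$, and $\psi_j>0$ inside that basin.

**Assumption 3.3 (Nondegenerate escape paths).** For each $j$:

1. The set $\{y:V(y)+V(y,z_j)=V_*\}$ is the closure of the path $\varphi$ of a single instanton.
2. The matrix $\nabla^2(V+W_j)(\varphi_t)$ has rank $d-1$ for large $t$.

These are the usual uniqueness and second-order conditions of Laplace's method. Both hold automatically when $d=1$. Part 1 implies that $V$ is smooth near $a$ and near every $\varphi_t$ (Lemma B.3), so part 2 makes sense. We do not assume that $V$ is smooth at the saddle, where smoothness can fail (Maier and Stein, 1997).

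Let $\kappa_j$ be the integral (3) for the $j$-th instanton. Along this instanton, define
$$\omega_t=\operatorname{tr}\big(H_{px}+\tfrac12H_{pp}\nabla^2V\big),\qquad S_t=\nabla^2(V+W_j)+\nabla\psi_j\nabla\psi_j^\top,$$
and set
$$A_j=\frac{\lambda_j}{2\pi}\lim_{t\to\infty}\sqrt{\frac{\det\nabla^2V(a)}{\det S_t}}\;\exp\Big(-\int_{-\infty}^t\omega\Big),\tag{5}$$
$$r_j=\eta A_j\exp\Big(-\frac{V_*}\eta+\frac{1+\beta}{2(1-\beta)}\kappa_j\Big),\qquad r=\sum_j r_j.\tag{6}$$

For an open set $D\supset K$, let $\tau=\min\{k:x_k\notin D\}$. Fix small disjoint balls $N_j$ around the saddles. Let $\mathcal E_j$ be the event that $x_\tau\in N_j$ and $\psi_j(x_\tau)>0$, so that the iterate has crossed $z_j$ into the basin of $a_j$.

**Theorem 3.4 (Eyring–Kramers law for SGDM).** Under Assumptions 3.1–3.3, the limits (5) exist in $(0,\infty)$. Fix a sufficiently small open neighborhood $D$ of $K$ and an exponent $\alpha\in(0,1)$. The following statements hold as $\eta\to0$, uniformly over $0\le\beta\le1-\eta^\alpha$, over bounded $m_0$, and over $x_0$ in compact subsets of $\{V<V_*\}$.

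1. If $\alpha<1/2$, then
$$r\,\mathbb E\tau\to1,\qquad r\tau\Rightarrow\mathrm{Exp}(1),\qquad \mathbb P(\mathcal E_j)-\frac{r_j}r\to0.$$
2. For every $\alpha<1$,
$$|\log(r\,\mathbb E\tau)|\le C\Big(1+\frac{\eta}{(1-\beta)^2}\Big)\log^2\eta.$$

Comparing with $\beta=0$ gives the value of momentum.

**Corollary 3.5.** Let $n=1$. For fixed $\beta$,
$$\lim_{\eta\to0}\frac{\mathbb E\tau_{\rm SGD}}{\mathbb E\tau_{\rm SGDM}}=\exp\Big(\frac{\beta\kappa}{1-\beta}\Big).$$
If $1-\beta\asymp\eta^\alpha$ with $0<\alpha<1$, the ratio is $\exp\big((\kappa+o(1))/(1-\beta)\big)$.

The prefactor has a familiar special case. Since $\nabla^2(V+W_j)$ is singular, $\det S_t=|\det(\nabla^2V+\psi_j\nabla^2\psi_j)|$. If $\nabla^2V(\varphi_t)$ has an invertible limit $\nabla^2V(z_j)$, then (5) takes the form found by Bouchet and Reygner:
$$A_j=\frac{\lambda_j}{2\pi}\sqrt{\frac{\det\nabla^2V(a)}{|\det\nabla^2V(z_j)|}}\;\exp\Big(-\int_{-\infty}^\infty\omega\Big).$$

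The proof, given in Appendix C, integrates explicit test functions against the occupation measure of the chain. One family of test functions carries probability from the minimum up the instanton, and another carries it across the saddle. The two are matched on the way up, where $V$ and $W_j$ are both smooth. No density or time reversal is needed.

## 4 SGDM and SGD Favor Different Minima

Momentum leaves $V_*$ unchanged. For a single barrier and fixed $\beta$, its effect can therefore be offset by a relative change of order $\eta$ in the learning rate. Different barriers generally require different changes, so momentum affects the choice among minima.

**Corollary 4.1 (Long-run odds).** Suppose the assumptions hold at two minima $a$ and $a'$, each with one saddle that leads to the other. Let $r,\kappa$ and $r',\kappa'$ be their constants, and let $B,B'$ be small balls around them. Fix $\beta$. For each $\eta$, let $\Pi$ be an invariant law of (1) that is supported in a fixed compact set and charges $B\cup B'$. Then
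$$\frac{\Pi(x\in B)}{\Pi(x\in B')}=(1+o(1))\frac{r'}{r}.$$
In particular, momentum multiplies these odds by $\exp\big(\frac{\beta}{1-\beta}(\kappa'-\kappa)\big)$.

When two barriers are equal, such factors decide the outcome.

**Corollary 4.2 (Momentum can reverse the choice).** Let $\beta\in(0,1)$ and $\epsilon\in(0,1)$. There is a smooth one-dimensional loss with two training examples, and there are three minima $a_-<a<a_+$, with the following property. Start at $a$ and use batch size one. For all sufficiently small $\eta$, SGD escapes to the basin of $a_+$ and SGDM escapes to the basin of $a_-$, each with probability at least $1-\epsilon$.

Both corollaries are proved in Appendix D.

## 5 Conclusions

The equivalence of SGDM and SGD at small learning rates ends at the time scale on which training moves between minima. At that scale, the effect of momentum on each transition is determined by one integral along the escape path.

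The theorem is asymptotic in $\eta$ for a fixed loss and constant hyperparameters. It assumes isolated minima and noise in every direction. Escape from a manifold of minimizers, and the case $1-\beta=O(\eta)$, are not covered.

## A Related Works

**Momentum under gradient noise.** Our starting point is Wang et al. (2024), and we use their coupled trajectory $y_k$. For least squares, heavy-ball momentum with constant parameters enlarges the useful batch size without improving sample efficiency (Kidambi et al., 2018; Morwani et al., 2026; Wang et al., 2026). The coefficient $(1+\beta)/(1-\beta)$ is familiar from modified equations on bounded time intervals (Kovachki and Stuart, 2021; Ghosh et al., 2023).

**Escape from local minima.** Kifer (1990) developed Freidlin–Wentzell theory in discrete time. Azizian et al. (2024; 2025) obtained logarithmic asymptotics for the invariant law and hitting times of SGD. Chen and Freidlin (2005) studied exit problems for diffusions with small mass at the same precision. Mori et al. (2022) and Xie et al. (2022) applied Kramers-type formulas to diffusion models of training, and the latter found little effect of momentum on the selection of minima.

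**Eyring–Kramers laws.** Rigorous laws are known for reversible diffusions (Bovier et al., 2004), and for irreversible or kinetic dynamics with a Gibbs invariant measure (Hérau et al., 2011; Landim et al., 2019; Le Peutrec and Michel, 2020). Without that structure, prefactors were derived formally by Matkowsky et al. (1984), Maier and Stein (1997), and Bouchet and Reygner (2016).

**Techniques.** The error-function ansatz at a saddle is classical; see Mangel and Ludwig (1977). Our test functions along the instanton are real versions of Gaussian beams (Ralston, 1982). Appendix B adapts the regularity theory of Day and Darden (1985), using standard arguments of weak KAM theory (Fathi and Siconolfi, 2005).

## B Additional Preliminaries

### B.1 Basic Properties of the Quasipotential

Assumption 3.1 gives $H_{pp}\succ0$ and $H(x,p)\ge c_0|p|+\log c_0$. Hence $V$ is locally Lipschitz, and $H(y,\nabla V(y))\le0$ wherever $V$ is differentiable.

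If $H(x,p)=0$, then $\ell(x,H_p)=p\cdot H_p$, which is positive unless $p=0$. Gradient flow therefore costs nothing, and $V$ does not increase along it. It follows that $\{V<V_*\}$ is forward invariant and lies in the basin of $a$.

Taylor expansion in $p$ gives a constant $c_1>0$ with
$$H(x,c_1\nabla\mathcal L(x))\le-\tfrac{c_1}2|\nabla\mathcal L(x)|^2\qquad(x\in O).\tag{7}$$
Thus $\ell(x,v)\ge\max(0,c_1\nabla\mathcal L\cdot v)$, so $V$ is bounded away from zero outside each neighborhood of $a$.

Along an instanton, $H=0$. Moreover $p\ne0$, because $\{p=0\}$ is invariant and no gradient flow line leaves $a$. The triangle inequality gives $V(\varphi_t)=\int_{-\infty}^tp\cdot\dot\varphi$, which increases strictly to $V_*$.

We omit the index $j$ when only one saddle is involved.

### B.2 The Saddle

**Lemma B.1.** Near $z$, the stable manifold of $(z,0)$ is a graph $p=-\nabla W$, where $H(y,-\nabla W)=0$ and $W=\psi^2/2$ for a smooth $\psi$ with $\nabla\psi\neq0$. The set $\{\psi>0\}$ lies in the basin of $a_j$. The vector field $X(y)=H_p(y,-\nabla W(y))$ has $z$ as an exponentially attracting equilibrium, and $V(y,z)\le W(y)$.

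*Proof.* The linearization of (2) at $(z,0)$ is
$$\dot x=-\nabla^2\mathcal L\,x+\Sigma p,\qquad\dot p=\nabla^2\mathcal L\,p.$$
Let $v$ be a unit eigenvector of $\nabla^2\mathcal L(z)$ for $-\lambda$. Substitution shows that the stable subspace is
$$p=-\frac{2\lambda}{v^\top\Sigma v}\,vv^\top x.$$
So the stable manifold is a smooth graph. It is Lagrangian and lies in $\{H=0\}$. This gives $W$, normalized by $W(z)=0$, with $\nabla^2W(z)=2\lambda vv^\top/(v^\top\Sigma v)$.

The graph contains the stable hypersurface of gradient flow at $z$, paired with $p=0$. Hence $W$ vanishes to exactly second order on this hypersurface, and it has a smooth signed square root. We choose the sign of $\psi$ to be positive on the side of the outgoing line. Nearby points on that side follow the line to $a_j$.

The flow of $X$ is the flow on the stable manifold. Its cost from $y$ to $z$ is $\int-\nabla W\cdot X\,dt=W(y)$. ∎

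Write $u_-=\max(-u,0)$. For large $t$ the instanton follows $X$, and $\psi(\varphi_t)$ increases strictly to $0$. By Lemma B.1 and Assumption 3.3, near $z$ we have
$$V+\tfrac12\psi_-^2\ge V_*.\tag{8}$$
Within $\{\psi\le0\}$, equality holds exactly on the instanton and at $z$.

### B.3 Regularity along the Instanton

Call a solution $(\gamma,\bar p)$ of (2) on $(-\infty,0]$ *calibrated* if $H=0$ along it and
$$V(\gamma_0)-V(\gamma_t)=\int_t^0\bar p\cdot\dot\gamma\qquad\text{for all }t\le0.$$

**Lemma B.2.** Every noncritical $y$ with $V(y)\le V_*$ is the endpoint of a calibrated solution. If $V$ is differentiable at $y$, then $\bar p_0=\nabla V(y)$. If $y\notin K$, then $y$ lies on an outgoing line.

*Proof.* By (7), the function $\ell(x,v)-c_1\nabla\mathcal L(x)\cdot v$ is a smooth Finsler metric away from the critical points. By Maupertuis' principle, its geodesics are the projections of zero-energy solutions of (2).

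Every curve from $a$ to $y$ crosses a small metric sphere around $y$. So some short geodesic ends at $y$ and increases $V$ by exactly its cost. Repeating the argument from its initial point extends the same solution, because minimizing curves have no corners. The solution stays in the compact set $\{V\le V_*\}$. It cannot reach a critical point in finite time, since $H=0$ forces $\bar p=0$ there, which is an equilibrium. Hence it is calibrated for all $t\le0$.

If $\nabla V(y)$ exists, it maximizes $p\cdot\dot\gamma_0$ over $\{H(y,\cdot)\le0\}$. The unique maximizer is $\bar p_0$.

If $y\notin K$, then $V(\gamma_t)=V_*$ for $t$ near $0$, which forces $\bar p\equiv0$. So $\gamma$ is a gradient flow line, and it leaves some $z_j$. The line leaving $z_j$ into $\{\psi_j<0\}$ is a limit of the gradient flow lines started at $\varphi_t$ as $t\to\infty$, so it lies in $K$. Therefore $\gamma$ is the outgoing line. ∎

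Along an instanton write $B_t=\partial_xH_p$ and $\Sigma_t=H_{pp}$. For a symmetric matrix path $P_t$, define
$$\mathrm{Ric}(P)=\dot P+H_{xx}+B^\top P+PB+P\Sigma P.$$

**Lemma B.3.** The function $V$ is smooth near $a$ and near each $\varphi_t$, with $\nabla V(\varphi_t)=p_t$. The Hessian $Q_t=\nabla^2V(\varphi_t)$ satisfies $\mathrm{Ric}(Q)=0$. The matrix $Q_a=\nabla^2V(a)$ is positive definite and satisfies
$$\nabla^2\mathcal L(a)\,Q_a^{-1}+Q_a^{-1}\nabla^2\mathcal L(a)=\Sigma(a).\tag{9}$$

*Proof.* Linearization shows that the local unstable manifold of $(a,0)$ is a smooth graph whose slope is the solution $Q_a$ of (9). A calibrated solution that ends near $a$ stays near $(a,0)$ for all $t\le0$, so it lies on this graph. By Lemma B.2, $\nabla V$ agrees almost everywhere near $a$ with a smooth map. Hence $V$ is smooth there.

Every point $y$ of a calibrated solution ending at $\varphi_t$ satisfies $V(y)+V(y,z)=V_*$. By Assumption 3.3, the solution runs along $\varphi$ in the direction of increasing $V$. The direction determines $\bar p$, so the solution is the instanton.

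Limits of calibrated solutions are calibrated. Those ending near $\varphi_t$ therefore follow the instanton back to the vicinity of $(a,0)$, where they join the local unstable manifold. Their endpoints lie in the piece of the unstable manifold around $(\varphi_t,p_t)$. If the tangent space of this piece is a graph over $x$, then $V$ is smooth near $\varphi_t$, as before. Differentiating $H(y,\nabla V)=0$ twice then gives $\mathrm{Ric}(Q)=0$.

Suppose the tangent space first fails to be a graph at time $t_1$. Then $Q_t$ is unbounded as $t\uparrow t_1$. It is bounded above, by the Riccati equation and $Q\Sigma Q\succeq0$. To bound it below, put $t_2=t_1+1$ and observe that
$$V(\varphi_t+\zeta)\ge V(\varphi_{t_2})-\operatorname{cost}\Big([t,t_2]\ni u\mapsto\varphi_u+\tfrac{t_2-u}{t_2-t}\,\zeta\Big).$$
Equality holds at $\zeta=0$, and the right side has bounded second derivatives there for $t$ near $t_1$. So $Q_t$ is also bounded below, a contradiction. ∎

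## C The Dynamics of SGDM in $e^{\Theta(1/\eta)}$ Time

This appendix proves Theorem 3.4. Constants $c,C>0$ do not depend on $\eta$, $\beta$ or the initial state. Set
$$\mu=\frac\beta{1-\beta},\qquad M=\frac1{1-\beta},\qquad\Theta=1+\eta M^2,\qquad T=\eta\lceil\eta^{-1}\log^2\eta\rceil.$$
Since $M\le\eta^{-\alpha}$, both $M$ and $\Theta T$ are $o(1/\eta)$.

**The coupled trajectory.** Let $y_k=x_k-\eta\mu m_k$ and $Z_k=(y_k,m_k)$. With primes denoting the next state, (1) becomes
$$y'=y-\eta g,\qquad M(m'-m)=g-m,\qquad g=g(y+\eta\mu m,\xi).\tag{10}$$
Let $\mathcal T$ be the transition operator of this chain. Up to time $\tau$, the buffer $m_k$ is bounded and $|x_k-y_k|=O(\eta M)$.

We use two simple consequences of (10). First, Assumption 3.1 lets $y$ move in a fixed direction until the iterate leaves $D$, so $\mathbb E\tau$ is bounded over initial states for each fixed $\eta$. Second, the increment of $y$ is $-\eta\nabla\mathcal L(y)+O(\eta^2M)$ plus a martingale difference of size $O(\eta)$. By Doob's and Grönwall's inequalities, $y$ follows gradient flow for $O(1/\eta)$ steps with probability $1-o(1)$.

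**Choice of neighborhoods.** Take each closed ball $N=N_j$ so small that the instanton meets it only after joining the local stable manifold. Shift time so that $\varphi_t$ is interior to $N$ for all $t\ge0$, and put $s=\psi-\psi(\varphi_0)$. By (8),
$$V+\tfrac12(\psi_-^2+s^2)>V_*\qquad\text{on }N\setminus\{\varphi_0\}.\tag{11}$$
Choose $D$ close enough to $K$ that $\bar D\subset O$ and the following hold.

- (D1) The only critical points in $\bar D$ are $a$ and the $z_j$.
- (D2) For each saddle, $V+\frac12(\psi_-^2+s_-^2)>V_*$ on $\bar D\cap\partial N$.
- (D3) The set $\partial D\cap\{V=V_*\}$ lies in $\bigcup_j(\operatorname{int}N_j\cap\{\psi_j>0\})$.

Condition (D2) holds on $K\cap\partial N$ by (8), because $\psi\le0$ on $K\cap N$, and it extends by continuity. Condition (D3) follows from Lemma B.2, because the closure of an outgoing line meets $K$ only at its saddle.

Until the end of the proof, $r_j$ denotes $\eta C_je^{-V_*/\eta+\mu\kappa_j}$, with $C_j$ the constant in (24) below, and $r=\sum_jr_j$. Step 4 identifies this expression with (6).

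**The occupation measure.** Fix $\theta\ge0$, let $w=e^{-\theta r}$, and define
$$\nu(f)=\mathbb E\sum_{k<\tau}w^kf(Z_k),\qquad\Xi=1+r\,\nu(1).$$
The Markov property gives
$$\nu(f)+\mathbb E[w^\tau f(Z_\tau)]=f(Z_0)+w\,\nu(\mathcal Tf).\tag{12}$$
We write $\mathfrak n$ for any quantity bounded in absolute value by $e^{-c/\eta}\Xi$, and call it *negligible*. Multiplication by $e^{o(1/\eta)}$ preserves negligibility.

### C.1 Step 1: A Bound at Logarithmic Precision

**Lemma C.1.** We have
$$\nu\big(e^{(V-V_*)/\eta}\big)+\mathbb E\big[w^\tau e^{(V(y_\tau)-V_*)/\eta}\big]\le e^{o(1/\eta)}\,\Xi.$$

*Proof.* Fix a small $\rho>0$. We first bound the time spent within distance $\rho$ of a saddle. By Assumption 3.1, each step there raises $\psi$ by $c\eta$ with probability at least $c_0$. So with probability at least $e^{-C\rho/\eta}$, the chain reaches $\{\psi\ge\rho,\ |y-z|\le C\rho\}$ within $C\rho/\eta$ steps.

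From this set, gradient flow converges to $a_j\notin\bar D$. Hence $\tau$ occurs within $C_\rho/\eta$ further steps with probability at least $1/2$. The Markov property gives
$$\nu(|y-z_j|\le\rho)\le C_\rho\,\eta^{-1}e^{C\rho/\eta}.\tag{13}$$

Let $V^\epsilon$ be a mollification of $V$ at scale $\epsilon$. Convexity of $H$ gives $H(y,\nabla V^\epsilon)\le C\epsilon$ near $\bar D$. Put $U=(1-\rho)V^\epsilon+\rho c_1\mathcal L$. By (7),
$$H(y,\nabla U)\le C\epsilon-\tfrac12\rho c_1|\nabla\mathcal L|^2.$$
For small $\epsilon$ we have $|U-V|\le C\rho$. By (D1), $H(y,\nabla U)$ is then at most a negative constant outside the $\rho$-balls around $a$ and the $z_j$.

For $f=e^{(U-V_*)/\eta}$, equation (10) gives $\mathcal Tf=f\exp(H(y,\nabla U)+O_\rho(\eta M))$. Thus $\mathcal Tf\le(1-c_\rho)f$ outside these balls and $\mathcal Tf\le Cf$ inside them. By (12),
$$c_\rho\,\nu(f)+\mathbb E[w^\tau f(Z_\tau)]\le Ce^{C\rho/\eta}\Big(1+e^{-V_*/\eta}\nu(1)+\sum_j\nu(|y-z_j|\le\rho)\Big).$$
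Now use (13) and $r=e^{-V_*/\eta+o(1/\eta)}$. Since $\rho$ is arbitrary, the lemma follows. ∎

We will use two consequences. If $|f|\le e^{(V-V_*-c)/\eta}$, then $\nu(f)$ is negligible. If $|f|\le e^{(V-V_*+o(1))/\eta}$, then $f(Z_0)$ and $(1-w)\nu(\mathcal Tf)$ are negligible, so (12) becomes
$$\mathbb E[w^\tau f(Z_\tau)]=\nu(\mathcal Tf-f)+\mathfrak n.\tag{14}$$

### C.2 Step 2: From the Minimum to $\varphi_0$

**A Riccati solution.** By (8) and Assumption 3.3, $\nabla^2(V+W)(\varphi_0)$ is positive semidefinite with kernel spanned by $\dot\varphi_0$. Since $\nabla\psi\cdot\dot\varphi_0>0$, we have $S_0\succ0$. For $t\le0$, solve
$$\dot R=(B+\Sigma Q)R+R(B+\Sigma Q)^\top-\Sigma,\qquad R_0=S_0^{-1}.\tag{15}$$
Positive definiteness is preserved backward in time.

As $t\to-\infty$, the coefficients converge exponentially. By (9), the limit of $B+\Sigma Q$ is $Q_a^{-1}\nabla^2\mathcal L(a)Q_a$, whose eigenvalues are positive. So (15) is stable backward in time, and $R_t$ converges exponentially to the equilibrium $Q_a^{-1}$.

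Set $P=Q-R^{-1}$. Substitution gives $\mathrm{Ric}(P)=0$. Also $Q_t-P_t\succeq cI$, and $P_t\to0$ exponentially. At time zero, $P_0$ is the Hessian of $-W-s^2/2$ at $\varphi_0$.

Next solve
$$\dot Y+(B+\Sigma P)^\top Y+Y(B+\Sigma P)=-I,\qquad Y_0=I.$$
Since $B+\Sigma P\to-\nabla^2\mathcal L(a)$, the matrices $Y_t$ converge exponentially as $t\to-\infty$, and $cI\preceq Y_t\preceq CI$. Put $P^\pm=P\pm\varepsilon Y$, so that $\mathrm{Ric}(P^\pm)=\mp\varepsilon I+\varepsilon^2Y\Sigma Y$. Fix $\varepsilon>0$ so small that
$$\mathrm{Ric}(P^+)\preceq-cI,\qquad\mathrm{Ric}(P^-)\succeq cI,\qquad Q-P^+\succeq cI.\tag{16}$$

**The test functions.** With $\zeta=y-\varphi_t$, define
$$U_t(y)=V(\varphi_t)-V_*+p_t\cdot\zeta+\tfrac12\zeta^\top P_t\zeta,$$
$$h_t=-\int_{-\infty}^t\Big(\tfrac12\operatorname{tr}(\Sigma P)+(\mu+\tfrac12)\,\dot\varphi\cdot\dot p\Big),$$
$$F_t(y,m)=\exp\big(U_t(y)/\eta+h_t-\eta\mu M\,m\cdot\dot p_t\big).$$
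Define $F_t^\pm$ by replacing $P$ with $P^\pm$ in $U_t$, keeping the same $h_t$.

Equation (15) gives $\frac d{dt}\log\det R=2\omega+\operatorname{tr}(\Sigma P)$. Therefore
$$e^{-h_0}=\sqrt{\frac{\det Q_a}{\det S_0}}\;\exp\int_{-\infty}^0\Big((\mu+\tfrac12)\,\dot\varphi\cdot\dot p-\omega\Big).\tag{17}$$

**Lemma C.2 (One step).** Let $\tilde F$ be $F$ or $F^\pm$, with corresponding $\tilde U$ and $\tilde P$. Uniformly for $t\le-\eta$, small $\zeta$ and bounded $m$,
$$\log\frac{\mathcal T\tilde F_{t+\eta}}{\tilde F_t}=\tfrac12\zeta^\top\mathrm{Ric}(\tilde P)\zeta+\tfrac\eta2\operatorname{tr}\big(\Sigma(\tilde P-P)\big)+O\big(|\zeta|^3+\eta M|\zeta|+\eta^2M^2\big).$$

*Proof.* By (10), the increment of $\log\tilde F$ is
$$\partial_t\tilde U-\nabla\tilde U\cdot g+\eta\Gamma+O(\eta^2M^2),$$
where
$$\Gamma=\tfrac12(\partial_t-g\cdot\nabla)^2\tilde U+\dot h-\mu(g-m)\cdot\dot p$$
and $g$ is held fixed in the derivatives. Let $\tilde{\mathbb E}$ denote expectation tilted by $e^{-\nabla\tilde U\cdot g}$. The logarithm in the lemma equals
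$$\partial_t\tilde U+H(y+\eta\mu m,\nabla\tilde U)+\eta\,\tilde{\mathbb E}\Gamma+O(\eta^2M^2).$$

By (2) and Taylor expansion, the first two terms sum to
$$\tfrac12\zeta^\top\mathrm{Ric}(\tilde P)\zeta-\eta\mu\,m\cdot\dot p,$$
up to the stated error.

Under the tilt, $g$ has mean $-\dot\varphi$ and covariance $\Sigma_t$, both up to $O(|\zeta|+\eta M)$. Differentiating $\frac d{dt}\tilde U_t(\varphi_t)=p\cdot\dot\varphi$ gives $(\partial_t+v\cdot\nabla)^2\tilde U=\dot\varphi\cdot\dot p$ at $\zeta=0$ and $v=\dot\varphi_t$. Hence, up to $O(M|\zeta|+\eta M^2)$,
$$\tilde{\mathbb E}\Gamma=\tfrac12\operatorname{tr}(\Sigma\tilde P)+(\mu+\tfrac12)\,\dot\varphi\cdot\dot p+\dot h+\mu\,m\cdot\dot p.$$
The terms containing $m$ cancel, and the definition of $h$ gives the result. ∎

Fix a sufficiently small $\delta>0$, and set
$$f_t=\nu\big(F_t\mathbf 1_{|\zeta|\le\delta}\big),\qquad f_t^\pm=\nu\big(F^\pm_t\mathbf 1_{|\zeta|\le\delta}\big),\qquad f_*=e^{-V_*/\eta}\nu(1).$$

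**Lemma C.3.** For every $\alpha<1$,
$$f_0^+\le e^{C\Theta T}f_*+\mathfrak n,\qquad f_0^-\ge e^{-C\Theta T}f_*+\mathfrak n.$$
If $\alpha<1/2$, then $f_0^+\le Cf_*+\mathfrak n$ and $f_0=(1+o(1))f_*+\mathfrak n$.

*Proof.* For $t\le0$, the balls $|\zeta|\le2\delta$ lie in a compact subset of $D$. On them, (16) gives
$$F^-_t\le F_t\le F_t^+\le\exp\big((V-V_*-c|\zeta|^2)/\eta+O(M)\big).$$
Apply (14) to $\tilde F_{t+\eta}$ times its cutoff. The exit term is zero. In one step the cutoff can change only where $|\zeta|=\delta+O(\eta)$, and that region contributes negligibly. Thus
$$\tilde f_{t+\eta}=\nu\big(\mathbf 1_{|\zeta|\le\delta}\,\mathcal T\tilde F_{t+\eta}\big)+\mathfrak n.\tag{18}$$

For $|\zeta|\le\delta$, Lemma C.2 and (16) give
$$\mathcal TF^+_{t+\eta}\le e^{-c|\zeta|^2+C\eta\Theta}F_t^+,\qquad\mathcal TF^-_{t+\eta}\ge e^{-C\eta\Theta}F_t^-.\tag{19}$$
For a large constant $C'$, the first factor is at most $1-\eta\Theta$ when $|\zeta|^2\ge C'\eta\Theta$. Elsewhere it is at most $1+C\eta\Theta$, and $F^+_t\le e^{C\Theta}F_t$. Therefore
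$$f^+_{t+\eta}\le(1-\eta\Theta)f_t^++\eta\Theta\,e^{C\Theta}f_t+\mathfrak n.\tag{20}$$

*Initial values.* These estimates also hold for the limiting functions at $t=-\infty$, which belong to the constant solution $(a,0)$ of (2). There $F=e^{-V_*/\eta}$. Since $V\ge c$ outside the $\delta$-ball around $a$, we get $f_{-\infty}=f_*+\mathfrak n$. Inequality (20) then gives $f^+_{-\infty}\le e^{C\Theta}f_*+\mathfrak n$.

Because $F^+F^-=F^2$, we have $2F\le e^{-C\Theta}F^++e^{C\Theta}F^-$. Integrating gives $f^-_{-\infty}\ge e^{-C\Theta}f_*+\mathfrak n$.

At $t=-T$, the coefficients differ from their limits by less than any power of $\eta$. So all three estimates hold at $-T$, up to factors $1+o(1)$.

*Propagation.* Iterating (18) and (19) over $T/\eta$ steps proves the claims for general $\alpha$.

Now let $\alpha<1/2$, so that $\Theta\le2$. Powers of $|\zeta|/\sqrt\eta$ are bounded by constant multiples of $F^+/F$. Lemma C.2 and (18) therefore give
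$$|f_{t+\eta}-f_t|\le C\eta^{3/2}Mf_t^++\mathfrak n.$$
Take maxima over the grid in $[-T,0]$. By (20), $\max f_t^+\le C(f_*+\max f_t)+\mathfrak n$. Hence
$$\max|f_t-f_{-T}|\le C\sqrt\eta\,MT\,(f_*+\max f_t)+\mathfrak n.$$
Since $\sqrt\eta\,MT\to0$, the remaining claims follow. ∎

### C.3 Step 3: From $\varphi_0$ across the Saddle

Define the smooth function
$$J(x,u,v)=\mathbb E\int_0^{-v\cdot g(x,\xi)}e^{-u\rho}\,d\rho,\qquad\text{so that}\qquad uJ=1-e^{H(x,-uv)}.$$
Below, $J$ and its derivatives are evaluated at $(y,\psi(y),\nabla\psi(y))$. Lemma B.1 gives $J=0$ where $\psi\ne0$, and hence everywhere by continuity. Differentiation gives
$$J_v=X,\qquad\psi J_u=X\cdot\nabla\psi,\qquad\psi J_x=-H_x(y,-\nabla W).\tag{21}$$
The integral representation shows that $J_u<0$ and that $J_u(z)=-\frac12\nabla\psi^\top\Sigma\nabla\psi=-\lambda$.

With $g=g(y,\xi)$, put
$$\Upsilon(y)=\tfrac12\,\mathbb E\big[e^{\psi\nabla\psi\cdot g}\,g^\top\nabla^2\psi\,g\big]-\tfrac12J_{uu}.$$
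Let $\psi_1=\psi_{10}+\mu\psi_{11}$, where
$$(X\cdot\nabla+J_u)\,\psi_{10}=-\Upsilon,\qquad(X\cdot\nabla+J_u)\,\psi_{11}=X\cdot J_x.$$
These equations have smooth solutions near $z$. Indeed, a right side $f$ gives the solution $-\int_0^\infty e^{\int_0^tJ_u}f\,dt$, integrated along the contracting flow of $X$.

Multiplying the second equation by $\psi$ and using (21) gives $\frac d{dt}(\psi\psi_{11})(\varphi_t)=\dot\varphi\cdot\dot p$. Consequently,
$$-(\psi\psi_{11})(\varphi_0)=\int_0^\infty\dot\varphi\cdot\dot p\,dt.\tag{22}$$

Let $\Phi$ be the standard normal distribution function, and put $b=\eta M^2\log(1/\eta)$. Then $b=o(M)$, and $b\to0$ if $\alpha<1/2$. Define
$$\Psi^\pm=\psi+\eta(\psi_1\pm b)+\eta^2\mu M\,m\cdot J_x,\qquad q^\pm=\Phi(\Psi^\pm/\sqrt\eta).$$

**Lemma C.4.** For small $\eta$, we have $\mathcal Tq^+\le q^+$ and $\mathcal Tq^-\ge q^-$ on $N$.

*Proof.* Write the increment of $\Psi^\pm$ as $\eta\Delta$. Then
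$$q^\pm(Z')-q^\pm(Z)=\sqrt\eta\,\Phi'(\Psi^\pm/\sqrt\eta)\int_0^\Delta e^{-\Psi^\pm\rho-\eta\rho^2/2}\,d\rho.\tag{23}$$
By (10),
$$\Delta=-(\nabla\psi+\eta\nabla\psi_1)\cdot g+\tfrac\eta2\,g^\top\nabla^2\psi\,g+\eta\mu\,(g-m)\cdot J_x+O(\eta^2M^2).$$
Expand the expectation of the integral in (23) to first order. All perturbations are $O(\eta M)$, including the shift of the argument of $g$ from $y$ to $y+\eta\mu m$. The weight $e^{\psi\nabla\psi\cdot g(y,\xi)}$ has expectation one, and under it $g(y,\xi)$ has mean $-X$. The expansion is therefore
$$J+\eta\Big[J_u(\psi_1\pm b)+X\cdot\nabla\psi_1+\Upsilon+\mu\,m\cdot J_x-\mu(X+m)\cdot J_x\Big]+O(\eta^2M^2).$$
By the choice of $\psi_1$, this equals $\pm\eta bJ_u+O(\eta^2M^2)$. Its sign is as claimed, because $J_u\le-c$ and $b/(\eta M^2)\to\infty$. ∎

Put $\chi=\Phi(s/\sqrt\eta)$ and $G^\pm=\mathbf 1_N\,\chi\,q^\pm$. With $J_u$ and $\psi\psi_{10}$ evaluated at $\varphi_0$, define
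$$C_j=\frac{|J_u|\,e^{-\psi\psi_{10}}}{2\pi}\sqrt{\frac{\det Q_a}{\det S_0}}\;\exp\int_{-\infty}^0\big(\tfrac12\dot\varphi\cdot\dot p-\omega\big).\tag{24}$$
This constant does not depend on $\eta$ or $\beta$.

**Lemma C.5 (Flux).** There is $\gamma_\eta\ge0$ such that
$$\mathbb E[w^\tau G^+(Z_\tau)]\le e^{\gamma_\eta}r_j\nu(1)+\mathfrak n,\qquad\mathbb E[w^\tau G^-(Z_\tau)]\ge e^{-\gamma_\eta}r_j\nu(1)+\mathfrak n.$$
Here $\gamma_\eta\le C\Theta T$ for every $\alpha<1$, and $\gamma_\eta\to0$ for $\alpha<1/2$.

*Proof.* The bound $\Phi(u)\le e^{-u_-^2/2}$ gives
$$\chi q^\pm\le\exp\big(-(\psi_-^2+s_-^2)/2\eta+O(M)\big).$$
By (8), identity (14) applies to $G^\pm$. By (D2), crossings of $\partial N$ contribute negligibly. On $N$,
$$\mathcal T(\chi q^\pm)-\chi q^\pm=\chi\,(\mathcal Tq^\pm-q^\pm)+\mathcal S^\pm,$$
where
$$\mathcal S^\pm=\mathbb E\big[(\chi(y')-\chi(y))\,q^\pm(Z')\mid Z\big].$$
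The first term has the required sign by Lemma C.4. It remains to estimate $\nu(\mathbf 1_N\mathcal S^\pm)$.

The analogue of (23) for $\chi$ gives $|\chi(y')-\chi(y)|\le Ce^{-s^2/2\eta}$. By (11), the region $|y-\varphi_0|>\delta$ contributes negligibly.

For $\zeta=y-\varphi_0$ with $|\zeta|\le\delta$, the function $\psi$ is negative and bounded away from zero. We use the Gaussian tail formula $\Phi(u)=\Phi'(u)|u|^{-1}(1+O(u^{-2}))$ as $u\to-\infty$. Together with (23), it gives
$$\chi(y')-\chi(y)=\sqrt\eta\,\Phi'(s/\sqrt\eta)\big(-\nabla\psi\cdot g+O(|\zeta|+\eta)\big),$$
$$q^\pm(Z')=q^\pm(Z)\exp\big(-p_0\cdot g+O(|\zeta|+\eta M)\big),$$
$$q^\pm(Z)=\sqrt{\eta/2\pi}\;|\psi|^{-1}\exp\big(-W/\eta-\psi\psi_1+O(b)\big).$$
At $\varphi_0$, equation (21) gives
$$\mathbb E\big[-\nabla\psi\cdot g\;e^{-p_0\cdot g}\big]=\nabla\psi\cdot\dot\varphi_0=|\psi|\,|J_u|>0.$$
Moreover, $U_0$ is the second-order Taylor polynomial of $-W-s^2/2$ at $\varphi_0$. Combining these facts with (17) and (22), we obtain
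$$\mathcal S^\pm=\eta\,C_j\,e^{\mu\kappa_j}\,F_0\,\exp\big(O(|\zeta|^3/\eta+M|\zeta|+b)\big).\tag{25}$$

The implied constant does not depend on $\delta$. For small $\delta$, the last two factors in (25) together lie between $e^{-C\Theta T}F_0^-$ and $e^{C\Theta T}F_0^+$. If $\alpha<1/2$, they differ from $F_0$ by $o(1)F_0^+$, uniformly on the ball. Lemma C.3 completes the proof. ∎

### C.4 Step 4: The Main Result

*Proof of Theorem 3.4.* On $\partial D$ we have $V\ge V_*$. By Lemma C.1, exits outside any fixed neighborhood of $\partial D\cap\{V=V_*\}$ have negligible discounted probability. Inside a small such neighborhood, (D3) shows that exactly one event $\mathcal E_j$ occurs, and that $G_j^\pm(Z_\tau)=\mathbf 1_{\mathcal E_j}+o(1)$ for every $j$.

Let $\alpha<1/2$. Lemma C.5 gives
$$\mathbb E[w^\tau;\mathcal E_j]=r_j\nu(1)+o(\Xi),\qquad\mathbb Ew^\tau=r\nu(1)+o(\Xi).\tag{26}$$
Since $\mathbb Ew^\tau\le1$, the quantity $\Xi=1+r\nu(1)$ is bounded.

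For $\theta=0$ we have $\nu(1)=\mathbb E\tau$, so (26) gives the mean escape time and the exit probabilities. For $\theta>0$, combine (26) with the identity $(1-w)\nu(1)=1-\mathbb Ew^\tau$. This yields
$$\mathbb E\,e^{-\theta r\tau}\to\frac1{1+\theta},$$
which proves the exponential limit.

For general $\alpha<1$, take $\theta=0$ and sum Lemma C.5 over $j$:
$$e^{-C\Theta T}r\,\mathbb E\tau+\mathfrak n\le1+o(1)\le e^{C\Theta T}r\,\mathbb E\tau+\mathfrak n.$$
Since $\Theta T=o(1/\eta)$, the negligible terms can be absorbed. This proves part 2.

It remains to identify $C_j$. For $\beta=0$, we have shown that
$$C_j=\lim_{\eta\to0}\frac{e^{V_*/\eta}\,\mathbb P(\mathcal E_j)}{\eta\,\mathbb E\tau}.$$
Any two sufficiently late choices of the time origin admit a common domain $D$, so they give the same $C_j$. Now let the time origin in (24) tend to $+\infty$. Then $|J_u|\to\lambda_j$ and $\psi\psi_{10}\to0$, and the integral of $\dot\varphi\cdot\dot p$ tends to $\kappa_j$. Hence the limit (5) exists, and $C_j=A_je^{\kappa_j/2}$. Since $\mu+\frac12=\frac{1+\beta}{2(1-\beta)}$, the rates used in the proof agree with (6). ∎

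## D Proofs for Section 4

*Proof of Corollary 4.1.* Start the chain from $\Pi$, and divide its trajectory into cycles. A cycle of type $a$ starts in $B$, continues until the iterate leaves the domain $D$ of $a$, and ends at the next visit to $B\cup B'$. Define cycles of type $a'$ in the same way.

By Theorem 3.4 and Lemma C.1, a cycle of type $a$ spends an expected time $(1+o(1))/r$ in $B$, uniformly over its initial state. It spends no time in $B'$. By Step 4, it exits $D$ into a compact subset of the basin of $a'$ with probability $1-o(1)$, and then follows gradient flow to $B'$. The symmetric statements hold for type $a'$.

Let $n_k$ and $n_k'$ be the expected numbers of cycles of each type that start before time $k$. Then
$$(1-o(1))\,n_k\le n_k'+1,\qquad(1-o(1))\,n'_k\le n_k+1.$$
Stationarity gives $k\,\Pi(x\in B)=(1+o(1))\,n_k/r+O_\eta(1)$, and likewise for $B'$. Let $k\to\infty$ and take the ratio. ∎

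*Proof of Corollary 4.2.* We first compute $A$ in the setting of Section 3.1. There $V+W$ is constant along the instanton near $z$, so $S_t\to2\lambda/\sigma(z)^2$. Also $V''(a)=2\mathcal L''(a)/\sigma(a)^2$. Using $H_{pp}=\sigma^2\Lambda''(u)$ and $I'(u)=u\Lambda''(u)$, we find
$$\omega\,dt=d\log|\dot\varphi|-\frac{H_{pp}\,dp}{2\dot\varphi}=d\log\sigma+d\log\frac{\sqrt{I(u)}}{|u|}+\frac{u^2\Lambda''(u)}{2I(u)}\,d\log\sigma.$$
The middle term integrates to zero, because $u$ vanishes at both ends. Therefore
$$A=\frac{\sqrt{\mathcal L''(a)\,|\mathcal L''(z)|}}{2\pi}\exp\Big(-\int_a^z\frac{u^2\Lambda''(u)}{2I(u)}\,d\log\sigma\Big).\tag{27}$$

Take $\xi=\pm1$ with equal probabilities, so that $\Lambda=\log\cosh$. For a constant $c>0$, use the coordinate $v$ given by $x=(e^{cv}-1)/c$, and let $O=\{|v|<5\pi/2\}$. Define
$$\sigma=e^{cv},\qquad\mathcal L'(x)=\sigma\,\frac{\log\cosh u(v)}{u(v)},$$
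and extend both functions smoothly outside $O$. The two training examples have gradients $\mathcal L'\pm\sigma$. Assumption 3.1 holds because $|\mathcal L'|<\sigma$ on $\bar O$.

Choose a continuous family of smooth functions $u=u_\vartheta$, for $\vartheta\ge1$, with the following properties:

- $u_1=\sin$, and $u_\vartheta=\sin$ outside $(\pi/2,3\pi/2)$;
- $u_\vartheta$ has the same sign as $\sin$, and $|u_\vartheta|\le2$;
- $\int_0^\pi u_\vartheta\,dv=2$ and $u_\vartheta'(\pi)=-\vartheta$.

The minima are at $v=0,\pm2\pi$, and the saddles are at $v=\pm\pi$. Since $p\,dx=u\,dv$, both barriers equal $2$. By (4),
$$\kappa_+<0,\qquad\kappa_-=c\int_0^\pi I(\sin v)\,dv>0.$$
Fix $c$ so large that $e^{\mu\kappa_-}\ge4/\epsilon^2$.

At a saddle, $|\mathcal L''|=|u'|/2$. By (6) and (27), the odds $r_+/r_-$ for plain SGD are below one at $\vartheta=1$, and they grow like $\sqrt\vartheta$. Choose $\vartheta$ so that they equal $2/\epsilon$. For SGDM, the odds are then
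$$\frac2\epsilon\,e^{\mu(\kappa_+-\kappa_-)}\le\frac\epsilon2.$$
Theorem 3.4 gives the claim. ∎
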